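# The optimal size of pruned trees for the bilinear control of the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirsten and Saluzzi showed that for the dynamics $\dot y=Ly+u(t)y$ with two discrete controls, the dynamic programming tree with $N$ time steps has $O(N^2)$ nodes. We determine how much of this reduction survives when a bounded scalar control acts on the heat equation on the $d$-dimensional torus through a term $u(t)b(x)y$. For every bounded profile $b$ and any number of discrete controls, geometric pruning with level-dependent thresholds perturbs the discrete trajectories by $O(1/N)$ and leaves at most
$$\exp\exp\Big((\kappa_d+o(1))\sqrt{\log N\log\log N}\Big)\ \text{ nodes},\qquad \kappa_d=\sqrt{\frac{2d}{d+4}}.$$
The constant $\kappa_d$ is optimal. There is a continuous profile, uniformly as close to $1$ as we wish, for which every set of nodes that approximates the states reachable from $y_0\equiv1$ with accuracy $N^{-1+o(1)}$ is this large. Both bounds come from a sharp estimate of the worst-case metric entropy of the reachable set.

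## 1 Introduction

Dynamic programming provides globally optimal controls, but a grid in the state space is out of reach when the state solves a partial differential equation. The Tree Structure Algorithm of Alla, Falcone and Saluzzi [1] replaces the grid by the tree of discrete trajectories. With $M$ controls and $N$ steps of size $\Delta t$, this tree has $M^N$ leaves, so it must be pruned. *Geometric pruning* merges nodes at distance at most $\Delta t^2$ and preserves first order accuracy [12].

Kirsten and Saluzzi [8] coupled the tree with a tensor-based model reduction and identified a class of problems for which it is small. For $\dot y=Ly+uy$ with two controls, a node depends only on the sum of the controls applied, and $O(N^2)$ nodes suffice [8, Section 5.4]. The argument uses the fact that the control operator commutes with $L$. It no longer applies to
$$\partial_t y=\Delta y+u(t)\,b(x)\,y \tag{1.1}$$
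when $b$ is not constant.

We find the worst-case size of the tree for (1.1) on the torus, with $u$ in a compact interval. Write
$$\psi(\lambda)=\sqrt{\lambda\log\lambda},\qquad \kappa_d=\sqrt{2d/(d+4)}.$$
We prove the following.

- For every bounded $b$, geometric pruning with suitable thresholds leaves at most $\exp\exp((\kappa_d+o(1))\psi(\log N))$ nodes, independently of $M$. This is $\exp(N^{o(1)})$ (Theorem 3.3).
- For one continuous $b$, arbitrarily close to $1$, and for $y_0\equiv 1$, this many nodes are needed to approximate the reachable set with accuracy $N^{-1+o(1)}$. Thus no polynomial or quasi-polynomial bound holds in any uniform neighbourhood of $b\equiv1$ (Theorem 4.3 and Corollary 4.4).
- In the same example, deterministic rules that inspect the values of the cost, such as the *statistical pruning* of [8], cannot do better in the worst case over Lipschitz terminal costs (Corollary 4.4).

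The quantity behind these bounds is the metric entropy [9] of the reachable set. The compactness of bilinear reachable sets goes back to Ball, Marsden and Slemrod [2]. Shirikyan [13] and Nersesyan and Nersisyan [10] used entropy bounds polynomial in the inverse accuracy $1/\delta$ to disprove exact controllability for the Euler and Schrödinger equations. Zuyev, Feng and Benner [15] estimated Kolmogorov widths of bilinear reachable sets by Volterra series and left decay rates open. Deshpande and How [5] bounded the size of trees that cover the trajectories of finite-dimensional flat systems.

The work closest to our upper bound is that of Ferrucci, Perrée and Lyons [6]. For linear controlled equations with bounded coefficients, they balance the order of iterated integrals against the number of time intervals, and encode the driving path by $\exp(O(\sqrt{\log(1/\delta)}))$ numbers. Their estimate depends on the operator norms, so it does not apply to the Laplacian. We use the same trade-off, but with a different partition for each order, and combine it with parabolic smoothing. We know of no earlier matching bounds for the entropy of the reachable set of (1.1).

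Section 2 describes the problem and the tree. Section 3 introduces the pruning rule and proves the upper bound, and Section 4 constructs the example. A consistency estimate is proved in the appendix.

## 2 The optimal control problem

Consider the system
$$\dot y=Ly+u(t)By,\quad t\in(0,1],\qquad y(0)=y_0, \tag{2.1}$$
in a real Hilbert space. The control is measurable, with values in $U=[u_-,u_+]$, where $u_-<u_+$. We assume throughout that $B$ is bounded, that $L$ is self-adjoint and nonpositive, and that for some $d\ge1$
$$\operatorname{rank}\mathbf 1_{[0,\mu]}(-L)\le C_L\,\mu^{d/2}\qquad(\mu\ge1). \tag{2.2}$$
This covers (1.1) in $L^2(\mathbb T^d)$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $b\in L^\infty$. It also covers Dirichlet or Neumann conditions on a box, and the standard finite difference discretizations with $C_L$ independent of the mesh.

The constants in our upper bounds depend only on $d$, $C_L$, $U$ and bounds for $\|B\|$ and $\|y_0\|$. In proving them we rescale the control so that $\|B\|\le1$ and $|u|\le\beta$, with $\beta\ge1$.

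Let $\mathcal R$ be the set of all final states $y(1)$. For a terminal cost $g$, the value of the problem is
$$v(g)=\inf_{y\in\mathcal R}g(y).$$
We denote by $\mathcal N(\delta)$ the least number of closed balls of radius $\delta$ that cover $\mathcal R$.

### 2.1 The tree and its geometric pruning

Let $N\geq2$ and $\Delta t=1/N$. Let $U_M\subset U$ be a set of $M$ controls containing $u_-$ and $u_+$. As in [8], we use the semi-implicit scheme
$$y^{n+1}=R(\mathrm{Id}+\Delta t\,u^nB)y^n,\qquad R=(\mathrm{Id}-\Delta t\,L)^{-1}. \tag{2.3}$$
The *full tree* consists of all trajectories of (2.3) with $u^n\in U_M$.

**Proposition 2.1.** *The Hausdorff distance between $\mathcal R$ and the last level of the full tree is at most $C\log N/N$.*

The proof is in Appendix A.

Given thresholds $\varepsilon_1,\dots,\varepsilon_N$, the *pruned tree* $\mathcal T$ is built from $\mathcal T^0=\{y_0\}$. To form $\mathcal T^n$, inspect the children of the nodes of $\mathcal T^{n-1}$ in any order. A child within $\varepsilon_n$ of a node already retained in $\mathcal T^n$ is discarded, and its edge is redirected to that node. Otherwise the child is retained.

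One step of (2.3) has norm at most $1+\beta\Delta t$. Hence every path in $\mathcal T$ stays within
$$e^\beta\sum_{n=1}^N\varepsilon_n \tag{2.4}$$
of the trajectory of (2.3) with the same controls. If $\sum\varepsilon_n\le\Delta t$, pruning therefore changes the discrete value by $O(\Delta t)$ for all running and terminal costs that are Lipschitz in the state.

## 3 Pruning with dyadic thresholds

The usual threshold is $\varepsilon_n=\Delta t^2$. We distribute the same total error differently. Let $2^{\nu(n)}$ be the largest power of two dividing $n$, and set
$$\varepsilon_n=\frac{2^{\nu(n)}\Delta t^2}{1+\log_2N}. \tag{3.1}$$
At most $N2^{-a}$ indices have $\nu(n)=a$, so again $\sum\varepsilon_n\le\Delta t$.

A *block* $I$ is a set of consecutive time steps whose number is a power of two. Its duration is denoted by $|I|$. If $I$ has $n$ steps, numbered from $0$, the propagator of (2.3) over $I$ is $P(I,u)=\sum_{j=0}^nD_j(I,u)$, where
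$$D_j(I,u)=\Delta t^j\sum_{0\le n_1<\dots<n_j<n}u^{n_1}\cdots u^{n_j}\,R^{n-n_j}BR^{n_j-n_{j-1}}\cdots BR^{n_1}.$$
The term $D_0=R^n$ does not depend on $u$. If $I'$ and $I''$ are the first and second halves of $I$, then
$$\|D_j(I,u)\|\le\frac{(\beta|I|)^j}{j!},\qquad D_k(I,u)=\sum_{j=0}^kD_j(I'',u)D_{k-j}(I',u). \tag{3.2}$$
The second formula is the discrete form of Chen's identity.

In this section $\lambda$ is a parameter with $\log N\le\lambda\le2\log N$, and $\delta_0=e^{-4\lambda}$. The controls may take any value in $U$.

### 3.1 One term of the expansion

**Lemma 3.1.** *For every block $I$ and $1\le j\le\sqrt\lambda$, the operators $D_j(I,u)$ can be divided into at most $\exp(\lambda^je^{O(\sqrt\lambda)})$ classes of diameter at most $\delta_0$.*

*Proof.* Write $R^n=e^{-\tau A}$, with $\tau=n\Delta t\in[0,1]$ and $A=N\log(\mathrm{Id}-\Delta t L)\ge0$. For integers $a\ge1$ and $q\ge0$, put $s_a=2^{1-a}$ and
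$$\varphi_{a,q}(\tau)=\mathbf 1_{(s_a/2,s_a]}(\tau)\,(1-\tau/s_a)^q,\qquad S_{a,q}=\frac{(s_aA)^q}{q!}e^{-s_aA}.$$
To include $\tau=0$, put $\varphi_{0,0}=\mathbf 1_{\{0\}}$, $\varphi_{0,q}=0$ for $q\ge1$, and $S_{0,q}=\mathrm{Id}$. The spectral theorem gives $e^{-\tau A}=\sum_{a,q}\varphi_{a,q}(\tau)S_{a,q}$ and $\|S_{a,q}\|\le1$. Moreover,
$$0\le\varphi_{a,q}\le2^{-q},\qquad \Delta t\sum_{n\geq0}\varphi_{a,q}(n\Delta t)\le2^{1-a-q}.$$

Expanding the $j+1$ powers of $R$, we obtain
$$D_j(I,u)=\sum_\alpha c_\alpha(u)S_\alpha,\qquad \alpha=(a_0,q_0,\dots,a_j,q_j),$$
where $S_\alpha$ is independent of $u$ and $\|S_\alpha\|\le1$. Any $j$ of the $j+1$ exponents of $R$ determine $n_1,\dots,n_j$. Bound the factor with the smallest $a_i$ by its supremum and sum over the other factors. With $|\alpha|$ the sum of the entries of $\alpha$, this gives
$$|c_\alpha(u)|\le(2\beta)^j2^{-|\alpha|+\min a_i}\le(2\beta)^j2^{-|\alpha|/2}.$$

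We truncate as in sparse grid approximation [4], at $m=\lceil30\lambda\rceil$. Since $\sum_{q\ge0}2^{-q/4}<7$, the terms with $|\alpha|>m$ contribute at most $(2\beta)^j2^{-m/4}7^{2j+2}\le\delta_0/4$ for large $\lambda$. The number of remaining terms is
$$X=\binom{m+2j+2}{2j+2}\le\lambda^{j+1}(1+\lambda^{-1/2})^{m+2j+2}=\lambda^je^{O(\sqrt\lambda)}.$$
Divide the range of each remaining coefficient into $e^{O(\lambda)}$ intervals of length $\delta_0/(2X)$. This produces $e^{O(\lambda X)}$ classes of diameter at most $\delta_0$. ∎

### 3.2 The descendants of a node

**Proposition 3.2.** *Fix $\kappa>\kappa_d$ and let $N$ be large. For every block $I$ and every $\zeta$ with $\|\zeta\|\le e^\beta\|y_0\|$, the states $P(I,u)\zeta$ can be covered by $\exp\exp((\kappa+o(1))\psi(\lambda))$ sets of diameter at most $|I|e^{-\lambda}$, uniformly in $I$ and $\zeta$.*

*Proof.* Put
$$K=\big\lceil\kappa\sqrt{\lambda/\log\lambda}\,\big\rceil,\qquad \ell_*=\lambda^{-2K/d},\qquad \ell=|I|.$$
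We will use $\exp(\lambda^Ke^{O(\sqrt\lambda)})$ sets, which is within the stated bound. We may assume that $\beta\ell_*\le1/2$.

*Short blocks.* Suppose that $\ell\le\ell_*$, and put $\ell_j=\ell\lambda^{j-K}$ for $j\ge1$. Let $J$ range over the blocks obtained from $I$ by repeated halving, including $I$ itself. Call two controls *equivalent* if their operators $D_j(J,\cdot)$ lie in the same class of Lemma 3.1 whenever $|J|\ge\ell_j$. Only orders $j\le K$ occur, and order $j$ is recorded on at most $2\lambda^{K-j}$ blocks. There are thus at most $\exp(\lambda^Ke^{O(\sqrt\lambda)})$ equivalence classes.

For equivalent controls $u,u'$ and $k\geq1$, write
$$e_k(J)=\|D_k(J,u)-D_k(J,u')\|,\qquad \pi_k(s)=\prod_{j=1}^k\min(s,\ell_j).$$
We claim that for every integer $i\ge0$,
$$e_k(J)\le2\cdot6^i\big(\beta^k\pi_k(|J|)+\delta_0\big)\qquad\text{if }|J|\le2^i\ell_1. \tag{3.3}$$

For $|J|\le\ell_1$, and so for $i=0$, this follows from (3.2). For $|J|\ge\ell_k$ it follows from equivalence. These two cases cover $k=1$. They also settle blocks of one step, on which $D_k=0$ for $k\ge2$.

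Otherwise let $J',J''$ be the halves of $J$, of duration $s$. By (3.2),
$$e_k(J)\le\sum_{j=1}^k\big(e_j(J')+e_j(J'')\big)\frac{(\beta s)^{k-j}}{(k-j)!}.$$
If $s\ge\ell_j$, both errors in the parentheses are at most $\delta_0$. If $s<\ell_j$, we use (3.3) for $i-1$, together with $\pi_j(s)s^{k-j}=\pi_k(s)\le\pi_k(|J|)$. Since $\beta s\le1$ and $2\sum_{q\geq0}1/q!<6$, the claim follows by induction.

Apply (3.3) to $I$ with $i=\lceil(K-1)\log_2\lambda\rceil$, so that $2\cdot6^i\le\lambda^{3K}$. For $k\le K$ we already have $e_k(I)\le\delta_0$. For $k>K$ we have $\pi_k(\ell)=\ell^k\lambda^{-K(K-1)/2}$. Therefore
$$\begin{aligned}\|P(I,u)-P(I,u')\|&\le\lambda^{3K}\Big(N\delta_0+2\beta\ell\,(\beta\ell_*)^K\lambda^{-K(K-1)/2}\Big)\\&\le e^{-3\lambda+o(\lambda)}+\ell\exp\Big(-\Big(\frac2d+\frac12\Big)\kappa^2\lambda+o(\lambda)\Big).\end{aligned}$$
Now $2/d+1/2=\kappa_d^{-2}$ and $\ell\ge\Delta t\ge e^{-\lambda}$. Hence
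$$\|P(I,u)-P(I,u')\|=o(\ell e^{-\lambda}), \tag{3.4}$$
which proves the proposition for short blocks.

*Long blocks.* Suppose that $\ell>\ell_*$. Since $\ell_*=e^{-o(\lambda)}$ and $\Delta t\le e^{-\lambda/2}$, the block $I$ ends with a block $I'$ of duration $\ell'\in(\ell_*/2,\ell_*]$. The states at the start of $I'$ lie in a fixed ball. By (3.4), at the price of an error $o(\ell e^{-\lambda})$, we may replace $P(I',u)$ by the propagator $\bar P$ of a representative of the class of $u$.

Divide $I'$ into $m$ equal blocks, where $m\in[3\lambda,6\lambda)$ is a power of two. On each of them the propagator equals $R^n+O(\ell'/m)$, with $n\Delta t=\ell'/m$. For spectral values $\mu>5m/\ell'$ of $-L$,
$$(1+\Delta t\,\mu)^{-n}\le(1+n\Delta t\,\mu)^{-1}\le1/6.$$
By (2.2), each of these $m$ propagators is therefore the sum of an operator of rank at most $C_L(5m/\ell')^{d/2}$ and an operator of norm at most $1/e$.

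By telescoping, $\bar P$ differs from the product of the $m$ small parts by an operator of rank at most
$$mC_L(5m/\ell')^{d/2}=\lambda^{K+O(1)}.$$
That product has norm at most $e^{-3\lambda}$. The image of the fixed ball under $\bar P$ is thus covered by $\exp(\lambda^{K+O(1)})$ balls of radius $O(e^{-3\lambda})$. Taking the union over the representatives completes the proof. ∎

**Theorem 3.3.** *Under the assumptions of Section 2, the following hold.*

*(i) With the thresholds (3.1), for any $M$ and any order of inspection,*
$$|\mathcal T|\le\exp\exp\big((\kappa_d+o(1))\psi(\log N)\big).$$
*With $\varepsilon_n=\Delta t^2$, the same bound holds with $\sqrt2\,\kappa_d$ in place of $\kappa_d$.*

*(ii) As $\delta\to0$, we have $\mathcal N(\delta)\le\exp\exp\big((\kappa_d+o(1))\psi(\log\frac1\delta)\big)$.*

*Proof.* For (i), let $I$ be the block leading from level $n'=n-2^{\nu(n)}$ to level $n$. Every node of $\mathcal T^n$ has the form $P(I,u)\zeta$ with $\zeta\in\mathcal T^{n'}$, and distinct nodes are more than $\varepsilon_n$ apart.

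For (3.1), take $\lambda=\log N+\log(1+\log_2N)$. For the constant threshold, take $\lambda=2\log N$. In both cases $|I|e^{-\lambda}\le\varepsilon_n$. Thus $|\mathcal T^n|\le Y|\mathcal T^{n'}|$, where $Y$ is the bound in Proposition 3.2. Passing from $n$ to $n'$ removes one nonzero binary digit, so $|\mathcal T|\le(N+1)Y^{1+\log_2N}$. Finally let $\kappa\downarrow\kappa_d$.

For (ii), take the least power of two $N\geq2$ with $(C\log N+1)/N\le\delta$. Combine Proposition 2.1 with Proposition 3.2 for $|I|=1$ and $\lambda=\log N\sim\log(1/\delta)$. ∎

## 4 A lower bound for the bilinear heat equation

We now consider (1.1) in $L^2(\mathbb T^d)$ with $y_0\equiv1$. The controls will be built from nested trains of short pulses, with many free amplitudes. The profile will oscillate on many small cells, and each cell will measure a linear combination of these amplitudes.

### 4.1 Parameters and a matrix of exponentials

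Let $p$ be a large integer. All asymptotic notation in the construction refers to $p\to\infty$. Set
$$r=\lfloor(\log p)^{1/4}\rfloor,\qquad m=r+2,\qquad n=\Big\lfloor\frac p{r\sqrt{\log p}}\Big\rfloor,\qquad k=nm+1,$$
$$Q=p^{2r},\qquad h=n\log Q,\qquad \Theta=p^3,\qquad E=e^{16p},\qquad G=E^3.$$
Then $k\sim p/\sqrt{\log p}$ and $h\sim2p\sqrt{\log p}$. A *word* is an array $w=(w_{i,c})$ with $1\le i\le n$, $1\le c\le r$ and entries in $\{1,\dots,p^2\}$. There are $e^h$ words.

Divide the cube $\Omega_p=(\frac1{p+1},\frac1p)^d$ into $\lceil(4^ke^h)^{1/d}\rceil^d$ equal cubic cells. Their side $\varrho$ satisfies $\log(1/\varrho)\sim h/d$. Define the time scales
$$\ell_i=\varrho^2\,\Theta^{-1}(3Q\Theta)^{i-n-1},\qquad 0\le i\le n+1.$$
Since $n\log(3Q\Theta)\sim h$, we have
$$\log\frac1{\ell_0}+m\sum_{i=1}^n\log\frac1{\ell_i}\sim kh\Big(\frac2d+\frac12\Big)\sim\lambda_p:=\frac{d+4}d\,p^2. \tag{4.1}$$
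The constant $\kappa_d$ enters through the relation
$$h\sim\kappa_d\,\psi(\lambda_p). \tag{4.2}$$

**Lemma 4.1.** *For large $p$ there are $\mu_1,\dots,\mu_{p^2}\in[1,E]$ and $\tau_1,\dots,\tau_{p^2}\in[1/E,1]$ such that all singular values of the matrix $A=(e^{-\mu_a\tau_{a'}})_{a,a'}$ are at least $1/E$.*

*Proof.* Take $\mu_a=e^{p+a/p}$. By the classical Müntz distance formula [3, Section 4.2], the distance in $L^2(0,\infty)$ from $e^{-\mu_a\tau}$ to the span of the other exponentials is
$$\frac1{\sqrt{2\mu_a}}\prod_{a'\ne a}\frac{|\mu_a-\mu_{a'}|}{\mu_a+\mu_{a'}}\ge\frac{e^{-p}}{\sqrt2}\prod_{j\ge1}\tanh^2\frac j{2p}\ge\frac{e^{-6p}}{\sqrt2}.$$
The last step uses $\int_0^\infty-\log\tanh(x/2)\,dx=\pi^2/4$.

Let $f(\tau)=\sum c_ae^{-\mu_a\tau}$ with $\sum c_a^2=1$. Some $|c_a|$ is at least $1/p$, so $\|f\|_{L^2}\ge2e^{-7p}$. Since $|f(\tau)|\le p\exp(-e^p\tau)$, the integral of $f^2$ outside $[1/E,1]$ is $o(e^{-14p})$. Hence $\max_{[1/E,1]}|f|\ge e^{-7p}$.

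Following the maximal volume principle [7], choose the points $\tau_a\in[1/E,1]$ to maximize $|\det A|$. The maximum is positive by linear independence. Cramer's rule then gives $|f(\tau)|\le\sum_a|f(\tau_a)|$ on $[1/E,1]$. Thus $|A^\top c|\ge e^{-7p}/p\ge1/E$. ∎

We also set $\mu_0=\tau_0=1$, and $w_{i,0}=0$ for every word.

### 4.2 Frequencies and pulses

**Frequencies.** Consider the path graph on the $k$ vertices $0,\dots,nm$, in which edge $e$ joins $e-1$ and $e$. For $1\le i\le n$, the vertices and edges numbered $(i-1)m+1,\dots,im$ have *level* $i$. The first edge of level $i$ is called the $i$-th *link*. The others are labelled $(i,0),\dots,(i,r)$, in order.

Put $\gamma_{i,c}=G^{r+1-c}/\ell_i$, and let $\omega_{i,c}\in[1,2]$ be numbers chosen below. For a word $w$, define
$$\eta_e=\begin{cases}\ell_i^{-1/2}&\text{if $e$ is the $i$-th link},\\ \omega_{i,c}\,(\gamma_{i,c}\,\mu_{w_{i,c}})^{1/2}&\text{if $e$ has label $(i,c)$}.\end{cases}$$
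Set $\eta_0=\eta_{nm+1}=0$, and give vertex $j$ the frequency $\xi_j^w=\eta_{j+1}-\eta_j$. These frequencies sum to zero. If $\partial S$ is the set of edges with exactly one end in a vertex set $S$, then
$$\xi(S):=\sum_{j\in S}\xi_j^w=\sum_{e\in\partial S}\pm\eta_e.$$

Call $w$ *good* if
$$\xi(S)^2\ge\gamma_{i,c}/E\qquad\text{for all $S$ and all }(i,c)\in\partial S. \tag{4.3}$$
If the $\omega_{i,c}$ are independent and uniform on $[1,2]$, each inequality fails with probability at most $2E^{-1/2}$. Indeed, $\xi(S)$ is affine in $\omega_{i,c}$, with slope at least $\gamma_{i,c}^{1/2}$ in absolute value. There are at most $k2^k=e^{o(p)}$ inequalities for each word. We can therefore fix the $\omega_{i,c}$ so that the number $D$ of good words is at least $e^h/2$.

For a good word, $1\le i\le n$ and a nonempty proper subset $S$ of $\{0,\dots,im\}$, we have
$$\xi(S)^2\ge\frac1{4\ell_i}, \tag{4.4}$$
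and
$$\xi(S)^2\ge\frac1{4\ell_{i-1}}\quad\text{unless the $i$-th link is the only edge of level $\le i$ in $\partial S$}. \tag{4.5}$$
To see this, note that a labelled edge in $\partial S$ has level at most $i$. If there is one, (4.3) gives $\xi(S)^2\ge E^2/\ell_i\ge1/\ell_{i-1}$. Otherwise $\partial S$ consists of links, and the lowest has some level $i'\le i$. The values $\eta_e$ on successive links decrease by the factor $(3Q\Theta)^{1/2}\ge3$, so $|\xi(S)|\ge\frac12\ell_{i'}^{-1/2}$.

**Pulses.** A *pulse* of level $i$ is a time interval of length $\ell_iG^{-r-2}$. For $1\le i\le n$, a *packet* of level $i$ and type $(a_1,\dots,a_r)\in\{1,\dots,p^2\}^r$ consists of $m$ pulses of level $i$. They are separated by gaps labelled $(i,0),\dots,(i,r)$, of lengths
$$\frac{\tau_{a_c}}{\omega_{i,c}^2\gamma_{i,c}}\in\Big[\frac1{4E\gamma_{i,c}},\frac{\ell_i}G\Big],\qquad 0\le c\le r,\quad a_0=0. \tag{4.6}$$

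A *train* of level $0$ is one pulse of level $0$, called a *seed*. A train of level $i\ge1$ begins with one copy of each train of level $i-1$, in a fixed order, each followed by a pause of length $\Theta\ell_{i-1}$. It ends with one packet of level $i$, whose type is the type of the train.

There are thus $Q$ trains of each level $i\ge1$. By induction, their lengths are at most $2Q\Theta\ell_{i-1}+2m\ell_i/G\le\ell_i$. Place the $Q$ trains of level $n$, each followed by a pause of length $\Theta\ell_n$, inside $[1-\ell_{n+1},1]$.

The seeds are now indexed by words $w'$: the $i$-th row of $w'$ is the type of the level-$i$ train containing the seed. Given amplitudes $z_{w'}\in[-1,1]$, let $v_0$ equal $z_{w'}$ on the seed $w'$ and vanish elsewhere. For $1\le c\le m$, let $v_{(i-1)m+c}$ be the indicator of the union of the $c$-th pulses of all packets of level $i$. The functions $v_0,\dots,v_{k-1}$ have disjoint supports.

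For times $\mathbf t=(t_0,\dots,t_{k-1})$ and a permutation $\pi$ of the vertices, put $S(t)=\{\pi(j):t_j<t\}$. Define
$$\Phi_w(z)=\sum_\pi\int_{[0,1]^k}\prod_jv_j(t_j)\,\exp\Big(-\int_0^1\xi(S(t))^2\,dt\Big)\,d\mathbf t. \tag{4.7}$$

**Proposition 4.2.** *There is a real $D\times e^h$ matrix $\Gamma$ such that*
$$|\Phi_w(z)-(\Gamma z)_w|\le k!\,e^{-\Theta/4}$$
*for every good word $w$ and every $z\in[-1,1]^{e^h}$. The vectors $\Gamma z$ include the centred Euclidean ball of $\mathbb R^D$ of radius $\sigma_p=e^{-(1+o(1))\lambda_p}$.*

*Proof.* We consider only times with $t_j\in\operatorname{supp}v_j$. Call $(\mathbf t,\pi)$ *regular* if both of the following hold.

- For each $i$, the times of level $i$ lie in the final packet of the level-$i$ train containing $t_0$.
- The permutation $\pi$ is the identity, except that it may exchange the first two vertices within each level.

*Step 1: if $\int\xi(S(t))^2dt<\Theta/4$, then $(\mathbf t,\pi)$ is regular.* We descend from $i=n$ to $i=1$. The induction hypothesis is that $t_0,\dots,t_{im}$ precede all other times and that $\pi$ preserves $\{0,\dots,im\}$. It is trivial for $i=n$.

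Between the earliest and the latest of $t_0,\dots,t_{im}$, inequality (4.4) applies to $S(t)$. These times therefore cannot straddle a pause of length $\Theta\ell_i$, so they lie in one train of level $i$. The $m$ times of level $i$ must then occupy the successive pulses of its final packet.

During the pause just before this packet, $S(t)$ has $(i-1)m+1$ elements. The pause has length $\Theta\ell_{i-1}$, so by (4.5) this set is either $\{0,\dots,(i-1)m\}$ or its complement in $\{0,\dots,im\}$. The complement has $m\ne(i-1)m+1$ elements and is excluded. This gives the induction hypothesis for $i-1$.

It remains to order the vertices $f_0<\dots<f_{r+1}$ of level $i$. During gap $(i,c)$, no edge $(i,c')$ with $c'<c$ belongs to $\partial S(t)$. Otherwise, by (4.3) and (4.6), this gap would contribute at least $G/(4E^2)\ge\Theta/4$ to the integral. Thus $S(t)$ contains either all or none of $f_0,\dots,f_c$.

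For $c=r$, exactly one vertex of level $i$ is missing from $S(t)$, so that vertex is $f_{r+1}$. Repeating the argument for $c=r-1,\dots,1$ shows that $\pi$ fixes $f_{r+1},\dots,f_2$. This completes Step 1. The pairs that are not regular therefore contribute at most $k!\,e^{-\Theta/4}$ to (4.7).

*Step 2: the regular pairs.* Fix the seed $w'$ containing $t_0$. This determines the $k$ pulses containing the times. Split the integral in the exponent over these pulses and the intervals between them.

- Gap $(i,c)$ with $c\ge1$ gives exactly the factor $\exp(-\mu_{w_{i,c}}\tau_{w'_{i,c}})$.
- On the interval leading to the packet of level $i$ from the preceding occupied pulse, we have $\xi(S(t))^2=1/\ell_i$. Its length is at most $\ell_i$ and depends only on $w'$. These intervals give a factor $\alpha'_{w'}\ge e^{-n}$.
- The pulses and the gaps $(i,0)$ have lengths independent of $w'$. After integration over $\mathbf t$ and summation over the $2^n$ allowed permutations, they give a positive factor $\alpha_w$.

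To bound $\alpha_w$ from below, keep only the identity permutation. Each gap $(i,0)$ then gives $e^{-1}$. On a pulse of level $i$ we have $\xi(S(t))^2\le4EG^{r+1}/\ell_i\le G^{r+2}/\ell_i$, so the pulse gives at least $e^{-1}$ times its length. Hence, by (4.1) and $rk\log G=o(p^2)$,
$$\alpha_w\ge e^{-n-k}G^{-(r+2)k}\,\ell_0\prod_{i=1}^n\ell_i^m=e^{-(1+o(1))\lambda_p}.$$

The regular pairs thus contribute $(\Gamma z)_w$, where $\Gamma$ consists of the good rows of
$$\operatorname{diag}(\alpha_w)\,A^{\otimes nr}\operatorname{diag}(\alpha'_{w'}).$$
By Lemma 4.1, the least singular value of $A^{\otimes nr}$ is at least $E^{-nr}=e^{-o(p^2)}$. The image of the Euclidean unit ball under the displayed matrix therefore contains a centred ball of radius $e^{-(1+o(1))\lambda_p}$. Projecting onto the good rows finishes the proof. ∎

### 4.3 The control profile

**Theorem 4.3.** *For every $d\ge1$ and $\epsilon\in(0,1]$ there is $b\in C(\mathbb T^d)$ with $\|b-1\|_\infty\le\epsilon$ and the following property. For every compact interval $U$ of positive length, the set reachable by (1.1) at time $1$ from $y_0\equiv1$ satisfies, in $L^2(\mathbb T^d)$,*
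$$\lim_{\delta\to0}\frac{\log\log\mathcal N(\delta)}{\sqrt{\log(1/\delta)\log\log(1/\delta)}}=\sqrt{\frac{2d}{d+4}}.$$

*Proof.* The upper bound is Theorem 3.3(ii). We prove the lower bound.

*Step 1: the profile.* Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]^d$. For every large $p$, assign a different cell of $\Omega_p$ to each pair $(w,\phi)$, where $w$ is a good word and $\phi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}^k$. On this cell, with centre $\bar x$, set
$$b(x)=1+a_p\,\chi\Big(\frac{x-\bar x}\varrho\Big)\sum_{j=0}^{k-1}\cos\big(\xi_j^w(x_1-\bar x_1)+\phi_j\big),\qquad a_p=\frac\epsilon{p^2}. \tag{4.8}$$
Set $b=1$ elsewhere. The cubes $\Omega_p$ are disjoint, and $|b-1|\le\epsilon/p$ on $\Omega_p$. Hence $b$ is continuous. We call $\bar x+\varrho[-\frac18,\frac18]^d$ the *core* of the cell.

*Step 2: recovering $\Gamma z$.* Let $W$ be Brownian motion with generator $\Delta$. The Feynman–Kac formula gives
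$$y(1,x)=\mathbb E\,e^{Z(u)},\qquad Z(u)=\int_0^1u(t)\,b(x+W_{1-t})\,dt.$$
Put $\Pi_z(x)=\mathbb E\prod_{j=0}^{k-1}Z(v_j)$. Let $\langle f\rangle_{w,\phi}$ be the average of $f$ over the core of the cell $(w,\phi)$, and define $\Lambda:L^2\to\mathbb R^D$ by
$$(\Lambda f)_w=\Big(\frac2{a_p}\Big)^k\operatorname{Re}\Big(4^{-k}\sum_\phi e^{-\mathrm i(\phi_0+\dots+\phi_{k-1})}\langle f\rangle_{w,\phi}\Big).$$
Its norm is at most $(2/a_p)^ke^{h/2}(\varrho/4)^{-d/2}=e^{o(p^2)}$.

The $v_j$ are supported in $[1-\ell_{n+1},1]$, and $\ell_{n+1}=\varrho^2/\Theta$. The probability that some coordinate of $W$ moves by $\varrho/8$ within time $\ell_{n+1}$ is at most $2de^{-\Theta/256}$. For $x$ in a core, we may therefore replace $b$ by the function (4.8) with $\chi\equiv1$ on all of $\mathbb R^d$. This changes $\Pi_z(x)$ by $O(2^ke^{-\Theta/256})$.

After this replacement, expand the product of the $k$ factors $b(x+W_{1-t_j})$. The average over $\phi$ removes every term that omits one of the $k$ phases. In the remaining terms each cosine occurs exactly once, so these terms are indexed by permutations $\pi$. The average of $e^{-\mathrm i\phi_j}\cos(\theta+\phi_j)$ is $\frac12e^{\mathrm i\theta}$, and the dependence on $x$ cancels because $\sum_j\xi_j^w=0$. Finally, for the first coordinate $W^{(1)}$,
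$$\mathbb E\exp\Big(\mathrm i\sum_j\xi^w_{\pi(j)}W^{(1)}_{1-t_j}\Big)=\exp\Big(-\int_0^1\xi(S(t))^2\,dt\Big).$$
We obtain exactly $\Phi_w(z)$. By Proposition 4.2, for some $c>0$,
$$|\Lambda\Pi_z-\Gamma z|\le e^{-cp^3}. \tag{4.9}$$

*Step 3: expressing $\Pi_z$ by reachable states.* For $s\in\{-1,1\}^k$, put $v^s=\sum_js_jv_j$, so that $|v^s|\le1$. Polarization gives
$$\Pi_z=2^{-k}\sum_s\Big(\prod_js_j\Big)\frac{\mathbb E\,Z(v^s)^k}{k!}.$$
The last fraction is the coefficient of $a^0\theta^k$ in the entire function
$$F_s(a,\theta)=\mathbb E\exp\big(aZ(1)+\theta Z(v^s)\big).$$

Fix a nondegenerate rectangle of pairs $(a,\theta)$ on which $a\pm\theta\in U$. On this rectangle, $F_s(a,\theta)\in\mathcal R$. Let $q=\lceil p^2/\sqrt{\log p}\,\rceil\ge k$. The Taylor polynomial of $F_s$ of total degree $q$ approximates $F_s$ on the rectangle within $C^q/q!$, uniformly in $x$, $s$ and $z$.

Recover the required coefficient of this polynomial by Lagrange interpolation on the equispaced $(q+1)\times(q+1)$ grid of the rectangle. In one variable, the coefficients of the $j$-th Lagrange polynomial are bounded by $C^qq^q/(j!(q-j)!)\le(2eC)^q$. Enlarging $C$, we obtain
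$$\Big\|\Pi_z-\sum_{\iota=1}^Jc_\iota\,y_\iota(z)\Big\|\le\frac{C^q}{q!},\qquad y_\iota(z)\in\mathcal R. \tag{4.10}$$
The coefficients $c_\iota$ do not depend on $z$, and
$$J=2^k(q+1)^2=e^{o(h)},\qquad \sum_\iota|c_\iota|\le C^q=e^{o(p^2)},\qquad \frac{C^q}{q!}\le e^{-p^2\sqrt{\log p}}.$$

*Step 4: counting.* Fix $\vartheta>0$, and suppose that $\delta\le e^{-(1+\vartheta)\lambda_p}$. Cover $\mathcal R$ by $\mathcal N(\delta)$ balls of radius $\delta$, and replace each $y_\iota(z)$ by the centre of a ball containing it. By (4.9) and (4.10), the vectors $\Gamma z$ are covered by $\mathcal N(\delta)^J$ balls of radius
$$e^{o(p^2)}\big(\delta+e^{-p^2\sqrt{\log p}}\big)+e^{-cp^3}\le\sigma_p/2$$
for large $p$. Comparing volumes in $\mathbb R^D$ gives $\mathcal N(\delta)^J\ge2^D$. Hence $\log\log\mathcal N(\delta)\ge(1-o(1))h$.

Given a small $\delta$, choose the largest $p$ with $(1+\vartheta)\lambda_p\le\log(1/\delta)$. By (4.2), the lower limit of the quotient in the theorem is at least $\kappa_d/\sqrt{1+\vartheta}$. Now let $\vartheta\downarrow0$. ∎

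**Remark 4.1.** Finite smoothness of the profile does not change the order of growth. Let $\Xi=e^{O(h)}$ bound $1/\varrho$ and all $|\xi_j^w|$. For a fixed integer $s\geq1$, replace $a_p$ by $a_p\Xi^{-s}$. Then $b\in C^s$ and $\|b-1\|_{C^s}=O(\epsilon)$, while $\|\Lambda\|=e^{O(p^2)}$. The same proof gives $\log\log\mathcal N(\delta)\ge c\,\psi(\log(1/\delta))$ for small $\delta$, with $c=c(d,s)>0$.

### 4.4 Consequences for pruning and model reduction

**Corollary 4.4.** *For the system of Theorem 4.3, the following hold.*

*(i) Every set of nodes that comes within $N^{-1+o(1)}$ of each point of $\mathcal R$ has at least $\exp\exp((\kappa_d-o(1))\psi(\log N))$ elements. This applies to the pruned tree with either choice of thresholds, already for $M=2$. With the thresholds (3.1),*
$$\log\log|\mathcal T|\sim\kappa_d\sqrt{\log N\log\log N}.$$

*(ii) Suppose that a deterministic algorithm knows the dynamics, accesses $g$ only through adaptively chosen point values, and returns $v(g)$ within $\delta$ for every $1$-Lipschitz $g$ with $|g|\le1$. In the worst case it makes at least $\exp\exp((\kappa_d-o(1))\psi(\log\frac1\delta))$ evaluations.*

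*(iii) Every linear subspace that comes within $\delta$ of each point of $\mathcal R$ has dimension at least $\exp((\kappa_d-o(1))\psi(\log\frac1\delta))$.*

*Proof.* The first assertion of (i) follows directly from Theorem 4.3. By Proposition 2.1 and (2.4), the last level of the pruned tree comes within $C\log N/N$ of each point of $\mathcal R$. The matching upper bound is Theorem 3.3(i).

For (ii) we use the standard adversary argument. Run the algorithm on $g\equiv0$. If it makes fewer than $\mathcal N(3\delta)$ evaluations, some $\bar y\in\mathcal R$ is more than $3\delta$ from every queried point. The cost $g(y)=\min(0,\|y-\bar y\|-3\delta)$ then produces the same answers, but its value is $-3\delta$ instead of $0$. The common output cannot be within $\delta$ of both.

For (iii), a subspace of dimension $q$ with this property gives $\mathcal N(2\delta)\le(C/\delta)^q$, because $\mathcal R$ is bounded. ∎

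Part (i) also applies to nodes lifted from a reduced model. Part (ii) includes the statistical pruning of [8], which sees the terminal cost only through its values at nodes. Part (iii) bounds from below the size of a POD basis, and the product of the mode dimensions of a higher-order POD basis, when the basis must approximate all reachable states.

## 5 Conclusions

The quadratic size of the bilinear tree is unstable under arbitrarily small perturbations of the control profile. Diffusion nevertheless keeps the pruned tree subexponential for every bounded profile. The worst-case value of $\log\log|\mathcal T|$ under dyadic pruning is $(\kappa_d+o(1))\sqrt{\log N\log\log N}$, and no tree approximating the reachable set with the same accuracy has a smaller constant.

For the constant threshold $\Delta t^2$, we have only located the worst-case constant between $\kappa_d$ and $\sqrt2\,\kappa_d$. The lower bounds are asymptotic and are proved for periodic boundary conditions. They concern the whole reachable set or the worst Lipschitz cost, and leave open how much can be gained for one fixed quadratic cost.

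## Appendix A. Proof of Proposition 2.1

Let $u$ be an admissible control, and put $t_n=n\Delta t$. We use sum-up rounding [11]: choose $u^n=u_+$ if $\int_0^{t_n}u\,dt>\Delta t\sum_{i<n}u^i$, and $u^n=u_-$ otherwise. By induction, the two sides of this inequality differ by at most $(u_+-u_-)\Delta t$. The signed measures $m_0=u\,dt$ and $m_1=\Delta t\sum_nu^n\delta_{t_n}$ therefore satisfy
$$|(m_0-m_1)(J)|\le C\Delta t\qquad\text{for every interval }J. \tag{A.1}$$
Conversely, any discrete control and its piecewise constant extension satisfy (A.1). It suffices to show that (A.1) implies $\|y(1)-y^N\|\le C\Delta t\log N$.

The Volterra series of (2.1) is
$$y(1)=\sum_{k\ge0}\int_{0\le s_1<\dots<s_k<1}e^{(1-s_k)L}B\cdots Be^{s_1L}y_0\;dm_0(s_1)\cdots dm_0(s_k).$$
The same formula gives $y^N$ if $m_0$ is replaced by $m_1$ and every $e^{t_nL}$ by $R^n$. Put $s_0=0$ and $s_{k+1}=1$.

First replace the measures one at a time. As a function of $s_i\in(s_{i-1},s_{i+1})$, the integrand is bounded by $\|y_0\|$. Since $\|Le^{tL}\|\le1/t$, its derivative is bounded by
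$$\|y_0\|\Big(\frac1{s_i-s_{i-1}}+\frac1{s_{i+1}-s_i}\Big).$$
The points within $\Delta t$ of the two ends contribute $O(\Delta t)$. On the rest of the interval, integration by parts and (A.1) give $O(\Delta t\log N)$.

Next replace the exponentials one at a time. We use the standard backward Euler estimate $\|R^n-e^{t_nL}\|\le C/n$, valid for self-adjoint $L\le0$ and $n\ge1$ [14, Chapter 7]. The difference vanishes for $n=0$. Summing over one adjacent time variable again gives $O(\Delta t\log N)$.

For $k\ge1$ there are $2k+1$ replacements. In each of them, the other $k-1$ ordered variables have total mass at most $(2\beta)^{k-1}/(k-1)!$ with respect to $|m_0|+|m_1|$. The term $k=0$ contributes $O(\Delta t)$. Summing over $k$ proves the estimate. ∎

## References

1. A. Alla, M. Falcone, L. Saluzzi, An efficient DP algorithm on a tree-structure for finite horizon optimal control problems. *SIAM J. Sci. Comput.* 41 (2019), A2384–A2406.
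2. J. M. Ball, J. E. Marsden, M. Slemrod, Controllability for distributed bilinear systems. *SIAM J. Control Optim.* 20 (1982), 575–597.
3. P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
4. H.-J. Bungartz, M. Griebel, Sparse grids. *Acta Numer.* 13 (2004), 147–269.
5. S. A. Deshpande, J. P. How, Dispersive forward tree search for optimal control: coverage, complexity, and computation. arXiv:2608.26314.
6. E. Ferrucci, O. Perrée, T. Lyons, Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281.
7. S. A. Goreinov, E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280 (2001), 47–51.
8. G. Kirsten, L. Saluzzi, A multilinear HJB-POD method for the optimal control of PDEs. arXiv:2305.08803.
9. A. N. Kolmogorov, V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14:2 (1959), 3–86.
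10. V. Nersesyan, H. Nersisyan, Global exact controllability in infinite time of Schrödinger equation. arXiv:1006.2602.
11. S. Sager, H. G. Bock, M. Diehl, The integer approximation error in mixed-integer optimal control. *Math. Program.* 133 (2012), 1–23.
12. L. Saluzzi, A. Alla, M. Falcone, Error estimates for a tree structure algorithm solving finite horizon control problems. *ESAIM Control Optim. Calc. Var.* 28 (2022), 69.
13. A. Shirikyan, Euler equations are not exactly controllable by a finite-dimensional external force. *Physica D* 237 (2008), 1317–1323.
14. V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed. Springer, 2006.
15. A. Zuyev, L. Feng, P. Benner, Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems. arXiv:2403.06029.
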